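\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RE}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CS}{\mathcal{S}}
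\newcommand{\CU}{\mathcal{U}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{Gaussian limits without Gaussian equivalence\\ for CNN with infinite-variance weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider convolutional networks of fixed depth with Lipschitz,
asymptotically homogeneous patch-extraction operators. The weights are
centered, have balanced tails and lie in the domain of attraction of the
normal law, so their variance may be infinite. However the numbers of channels
diverge, the suitably normalized network is tight in the space of continuous
functions and all its limit points are Gaussian processes. Their kernel is in
general not the usual one, because rare large weights act as skip connections.

We then obtain exact criteria for ReLU networks with at least two hidden layers
and symmetric weights, on input sets containing two opposite points. Let the
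first layer have finite variance, and let the other layers share a law with
truncated second moment $H$. All layers beyond the first are asymptotically
Gaussian, for all widths, if and only if $H(2t)\sim H(t)$. With equal widths,
they have the same limits as with Gaussian weights if and only if
$H(t^2)\sim H(t)$. They have these limits for all widths if and only if the
variance is finite. For Student weights in a critical window around two degrees
of freedom, and polynomially related widths, we compute the kernel explicitly.
\end{abstract}

\noindent\textbf{Keywords:} convolutional neural network; Gaussian process;
infinite-width limit; domain of attraction; infinite variance; slow variation.

\noindent\textbf{MSC2020:} Primary 60F17; 60F05; 60G15. Secondary 68T07.

\bigskip

A wide neural network with independent Gaussian weights is close to a Gaussian
process whose kernel is computed one layer at a time. This holds for fully
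connected networks \cite{Neal,Lee,Matthews} and for convolutional neural
networks (CNNs) \cite{Garriga,Novak}. The same limit arises for non-Gaussian
weights with enough moments \cite{Hanin,GolikovYang}, and rates of convergence
are given in \cite{BalasubramanianRoss,Celli,Giovagnini}. Bassetti and De Palma
\cite{BDP} proved the functional version of this statement for a general class
of CNNs, when the number of finite moments exceeds both two and the dimension
of the input. In these works two conclusions always come together: the limit is
Gaussian, and its kernel is the one obtained with Gaussian weights in all
layers after the first. We reserve the name \emph{Gaussian equivalence} for the
second conclusion.

For sums of i.i.d.\ copies of a centered variable $W$, the range of the central
limit theorem is known exactly. By the theorem of L\'evy, Khinchin and Feller,
it holds if and only if $H(t)=\E[W^2;|W|\le t]$ is slowly varying
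\cite[Section XVII.5]{Feller}. We ask the corresponding question for deep
networks. Which weight laws give a Gaussian limit, and which give Gaussian
equivalence? Limit theorems for deep networks with infinite-variance weights
are available for bounded or sublinear activations \cite{Favaro,Jung}, and for
stable weights when the widths diverge one layer at a time \cite{Bordino}. They
do not cover the ReLU with widths that grow together.

The two questions have different answers. Theorem~\ref{thm:main} gives a
functional Gaussian limit for weights in the domain of attraction of the normal
law, under a tail balance condition that is automatic for symmetric laws. It
applies to Lipschitz, asymptotically homogeneous patch-extraction operators and
to arbitrary diverging widths, along subsequences if necessary. The kernel of a
layer is a convex combination of terms coming from \emph{all} the earlier
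layers. Theorem~\ref{thm:iff} shows, for ReLU networks with symmetric weights
and a first layer of finite variance, that the conditions
\[
H(2t)\sim H(t),\qquad H(t^2)\sim H(t),\qquad H(\infty)<\infty
\]
characterize, respectively, Gaussian limits, Gaussian equivalence at equal
widths, and Gaussian equivalence at all widths. Theorem~\ref{thm:student}
evaluates the kernel for Student weights with about two degrees of freedom. For
example, a plain fully connected ReLU network of constant width, with a
Gaussian first layer and $t_2$ weights elsewhere, has the kernel of a densely
connected network with Gaussian weights.

The mechanism is the following. At width $n$, one channel is built from about
$n$ weights, and so it typically sees the weight law up to the level
$n^{1/2+o(1)}$. The whole layer contains about $n^2$ weights and sees the law
up to the level $n^{1+o(1)}$. If $H$ grows appreciably between these levels,
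then a vanishing fraction of the channels carries a positive fraction of the
squared norm of the layer. Each of these channels is dominated by one weight,
and is essentially a multiple of a single activation of the preceding layer.
They do not affect the limit of a fixed channel, but they do contribute to the
next kernel.

The proof replaces the usual law of large numbers for the conditional
covariance by one that holds at every scale of channel size, with errors
measured against a deterministic profile. The weights act on this profile by
Mellin convolution, which preserves slow variation, as in Maller's theorem on
products \cite{Maller}. Sizes are measured in H\"older norms, which are
controlled by the symmetrization argument of Jain and Marcus \cite{JainMarcus}.
Tightness then comes out of the same induction.

Section~\ref{sec:setup} contains the model and the results, and
Section~\ref{sec:proofs} contains the proofs.

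\section{Convolutional neural networks and their Gaussian limits}
\label{sec:setup}

We use the architecture of \cite{BDP}, with $L$ hidden layers and no biases.
Layer $\ell$ has $C_\ell$ channels, $N_\ell$ sites and a mask $\CM_\ell$ with
$M_\ell$ elements. For $m\in\CM_\ell$ we collect the patch-extraction operators
of all sites in one map $T^{(\ell)}_m:\RE^{N_\ell}\to\RE^{N_{\ell+1}}$. The
inputs range over a compact set $\CX\subset\RE^{C_0\times N_0}$, and a channel
is a function $h^{(\ell)}_c:\CX\to\RE^{N_\ell}$. We set
$h^{(0)}_c(\bx)=x_{c,:}$ and
\begin{equation}\label{eq:network}
h^{(\ell+1)}_c(\bx)=\frac1{b_\ell\sqrt{M_\ell}}
\sum_{c'=1}^{C_\ell}\sum_{m\in\CM_\ell}
W^{(\ell)}_{m,c',c}\,T^{(\ell)}_m\bigl(h^{(\ell)}_{c'}(\bx)\bigr),
\qquad \ell=0,\dots,L .
\end{equation}
Here $b_0=\sqrt{C_0}$, and the constants $b_1,\dots,b_L>0$ are specified below.

\begin{assumption}[Infinite channels limit]\label{A:width}
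For $\ell=1,\dots,L$ we have $C_\ell=C_\ell(n)\to\infty$ as $n\to\infty$. The
rest of the architecture does not depend on $n$.
\end{assumption}

\begin{assumption}[Patch-extraction operators]\label{A:T}
Each $T^{(\ell)}_m$ is Lipschitz, and the limit
$T^{(\ell)}_{m,\infty}(z)=\lim_{s\to+\infty}T^{(\ell)}_m(sz)/s$ exists for
every $z$.
\end{assumption}

This class is closed under composition. It contains ReLU, leaky ReLU, GELU,
softplus and $\tanh$, as well as padding, stride, average pooling and max
pooling.

The weight laws may depend on $n$, and we usually omit $n$ from the notation.
The words ``as $n,t\to\infty$'' always refer to the double limit, with no
relation between $n$ and $t$ other than those stated.

\begin{assumption}[Weights]\label{A:W}
All weights are independent. Those of layer $\ell$ are copies of a centered
variable $W_\ell$, and $H_\ell(t):=\E[W_\ell^2;|W_\ell|\le t]$. For
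$\ell=0,\dots,L$:
\begin{itemize}
\item[(i)] $\liminf_nH_\ell(t_0)>0$ for some $t_0$, and
$t^2\,\PP(|W_\ell|>t)=o(H_\ell(t))$ as $n,t\to\infty$;
\item[(ii)] there is $\kappa_\ell\in[0,1]$ such that, as $n,s\to\infty$ and
uniformly in $t\ge s$,
\[
\E[W_\ell^2;\,s<W_\ell\le t]=\kappa_\ell\bigl(H_\ell(t)-H_\ell(s)\bigr)+o(H_\ell(t)).
\]
\end{itemize}
Moreover, either $W_0$ has a fixed law with finite variance (the first layer is
\emph{light}), or $H_0(t)\to\infty$ as $n,t\to\infty$ (it is \emph{heavy}).
\end{assumption}

For a fixed non-zero law, (i) is L\'evy's criterion. It is equivalent to the
slow variation of $H_\ell$, and to membership in the domain of attraction of
the normal law \cite[Sections VIII.9 and XVII.5]{Feller}. The balance
condition (ii) holds with $\kappa_\ell=1/2$ for symmetric laws, and with any
$\kappa_\ell$ for a fixed law with finite variance. A first layer with a fixed
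law is always either light or heavy.

\subsection{Gaussian limits at the functional level}

We first define the constants $b_\ell$ and the coefficients of the kernel. They
depend on the weight laws and on the widths, but not on the operators or the
inputs. The functions denoted by $V$ below vanish on $[0,1)$, and we only give
their values for $t\ge1$. We use the Mellin convolution
\[
(H_\ell*V)(x):=\int_{(0,\infty)}V(x/w)\,dH_\ell(w).
\]

Put $\widetilde H_0=0$ if the first layer is light and $\widetilde H_0=H_0$ if
it is heavy. Let $B_1$ be the largest solution of
$x^2=C_1(1+\widetilde H_0(x))$, and set
\[
V_{0,1}(t)=\widetilde H_0(t\wedge B_1),\qquad V_{1,1}(t)=1 .
\]
Given $V_{0,\ell},\dots,V_{\ell,\ell}$, set
\[
\Phi_{k,\ell}=H_\ell*V_{k,\ell},\qquad
V_\ell=\sum_{k=0}^\ell V_{k,\ell},\qquad
\Phi_\ell=\sum_{k=0}^\ell\Phi_{k,\ell}.
\]
Let $b_\ell$ and, if $\ell<L$, $d_\ell$ be the largest solutions of
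\begin{equation}\label{eq:bd}
b_\ell^2=C_\ell\,\Phi_\ell(b_\ell),\qquad
d_\ell^2=C_\ell C_{\ell+1}\,\Phi_\ell(d_\ell).
\end{equation}
For $\ell<L$ the recursion continues with $B_{\ell+1}=d_\ell/b_\ell$,
$V_{\ell+1,\ell+1}(t)=1$ and
\begin{equation}\label{eq:Vrec}
V_{k,\ell+1}(t)=
\frac{\Phi_{k,\ell}\bigl(b_\ell(t\wedge B_{\ell+1})\bigr)-\Phi_{k,\ell}(b_\ell)}
{\Phi_\ell(b_\ell)},\qquad k=0,\dots,\ell .
\end{equation}
By Lemma~\ref{lem:profile}, all these objects are well defined for large $n$.
Finally, let
\begin{equation}\label{eq:p}
p^{(n)}_{k,\ell}:=\frac{\Phi_{k,\ell}(b_\ell)}{\Phi_\ell(b_\ell)}\ge0,
\qquad\text{so that}\qquad\sum_{k=0}^\ell p^{(n)}_{k,\ell}=1 .
\end{equation}
Informally, $V_\ell(t)$ is the contribution of the channels of size at most $t$
to the mean square of layer $\ell$. The term $V_{\ell,\ell}$ accounts for the
typical channels. For $k<\ell$, the term $V_{k,\ell}$ accounts for the large
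channels that are joined to a typical channel of layer $k$ by a chain of
dominant weights.

Such a chain behaves like a network of width one. Let $\chi_\ell\in\{-1,1\}$
satisfy $\PP(\chi_\ell=1)=\kappa_\ell$, and let $m_\ell$ be uniform on
$\CM_\ell$. These variables are independent of each other and of everything
else. Given an $\RE^{N_k}$-valued process $\CU^{(k)}$ on $\CX$, define
\begin{equation}\label{eq:xi}
\xi^{(k,k+1)}=\chi_k\,T^{(k)}_{m_k}\bigl(\CU^{(k)}\bigr),\qquad
\xi^{(k,\ell+1)}=\chi_\ell\,T^{(\ell)}_{m_\ell,\infty}\bigl(\xi^{(k,\ell)}\bigr)
\quad(\ell>k).
\end{equation}
Let $\CU^{(0)}(\bx)=x_{c,:}$, with $c$ uniform on $\{1,\dots,C_0\}$. Let
$\CU^{(1)}$ be a copy of $h^{(1)}_1$ if the first layer is light, and
$\CU^{(1)}=0$ if it is heavy. Given numbers $p_{k,\ell}\ge0$, let
$\CU^{(\ell+1)}$, for $\ell=1,\dots,L$, be the centered Gaussian process with
kernel
\begin{equation}\label{eq:kernel}
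\CK^{(\ell+1)}_{i,i'}(\bx,\by):=\sum_{k=0}^{\ell}p_{k,\ell}\,
\E\Bigl[\xi^{(k,\ell+1)}_i(\bx)\,\xi^{(k,\ell+1)}_{i'}(\by)\Bigr].
\end{equation}
If only the term $k=\ell$ is present and $p_{\ell,\ell}=1$, this is the
recursion of \cite{BDP} with unit variances.

\begin{theorem}[Gaussian limit in the normal domain of attraction]\label{thm:main}
Let {\rm Assumptions~\ref{A:width}, \ref{A:T} and \ref{A:W}} hold, and define
$b_1,\dots,b_L$ by \eqref{eq:bd}. Fix $\ell\in\{2,\dots,L+1\}$ and $C^*\ge1$,
with $C^*\le C_{L+1}$ if $\ell=L+1$. If the array $p^{(n)}$ in \eqref{eq:p}
converges to an array $p$, then
\[
\bigl(h^{(\ell)}_1,\dots,h^{(\ell)}_{C^*}\bigr)\stackrel{\CL}{\longrightarrow}
\bigl(\CU^{(\ell),1},\dots,\CU^{(\ell),C^*}\bigr)
\qquad\text{in }\ \CC(\CX,\RE^{C^*\times N_\ell}),
\]
where the $\CU^{(\ell),c}$ are independent, centered, continuous Gaussian
processes with the kernel $\CK^{(\ell)}$ defined in \eqref{eq:kernel}. Without
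the assumption on $p^{(n)}$, the sequence is tight, and each of its limit
points has this form for some limit point $p$ of $p^{(n)}$.
\end{theorem}

\subsection{Necessary and sufficient conditions}

By a \emph{ReLU network} we mean the following special case. All layers have
the same finite grid of sites, with zero or circular padding, and the same mask
$\CM\ni0$ of $M$ offsets. The operators are
\[
T^{(0)}_m(z)_i=z_{i+m},\qquad T^{(\ell)}_m(z)_i=\sqrt2\,(z_{i+m})_+\quad(\ell\ge1).
\]
A grid with one site and $\CM=\{0\}$ gives a fully connected network.

Suppose that the weights are symmetric and the first layer is light, so that
$p_{0,\ell}=0$. For $k\ge1$, the process $\xi^{(k,\ell)}$ is a non-negative
process multiplied by an independent uniform sign. Hence
$\sqrt2\,(\xi^{(k,\ell)})_+$ and $\xi^{(k,\ell)}$ have the same second moments,
and \eqref{eq:kernel} becomes
\begin{equation}\label{eq:relu}
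\CK^{(\ell+1)}=\sum_{k=1}^\ell p_{k,\ell}\,\CA^{\ell+1-k}\CS^{(k)},
\qquad
\CS^{(k)}_{i,i'}(\bx,\by):=2\,\E\bigl[\CU^{(k)}_i(\bx)_+\,\CU^{(k)}_{i'}(\by)_+\bigr],
\end{equation}
where $(\CA\CK)_{i,i'}=M^{-1}\sum_{m\in\CM}\CK_{i+m,i'+m}$. In the term $k$,
the nonlinearities of the layers $k+1,\dots,\ell$ are skipped.

In a ReLU network, a change of $b_1,\dots,b_L$ only multiplies each layer by a
constant. In the next two definitions these constants are arbitrary. Suppose
that $\CX$ contains two points $\pm\bx^*\neq0$, and fix a site $i^*$ at which
$\bx^*$ does not vanish.
\begin{itemize}
\item The network is \emph{asymptotically Gaussian} if $b_1,\dots,b_L$ can be
chosen so that, for every $\ell=2,\dots,L+1$, the sequence $h^{(\ell)}_1$ is
tight in $\CC(\CX,\RE^{N_\ell})$ and all its limit points are centered Gaussian
processes with positive variance at $(i^*,\bx^*)$.
\item \emph{Gaussian equivalence} holds if $b_1,\dots,b_L$ can be chosen so
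that, for every $\ell=2,\dots,L+1$, the sequence $h^{(\ell)}_1$ converges in
law in that space to the same limit as when $W_1,\dots,W_L$ are standard
Gaussian and $b_k=\sqrt{C_k}$.
\end{itemize}
``Equal widths'' means $C_1=\dots=C_L=n$, and ``all widths'' means all
sequences allowed by Assumption~\ref{A:width}.

\begin{theorem}[Exact range of Gaussian limits and of Gaussian equivalence]\label{thm:iff}
Consider a ReLU network with $L\ge2$ and independent weights, on a compact set
containing $\pm\bx^*\ne0$. Let the first-layer weights have a fixed symmetric
law with finite positive variance. Let all the other weights be copies of a
fixed symmetric variable $W\not\equiv0$, and put $H(t)=\E[W^2;|W|\le t]$.
\begin{itemize}
\item[(a)] The network is asymptotically Gaussian for equal widths if and only
if $H(2t)/H(t)\to1$ as $t\to\infty$. In that case it is asymptotically Gaussian
for all widths.
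\item[(b)] Gaussian equivalence holds for equal widths if and only if
$H(t^2)/H(t)\to1$ as $t\to\infty$. In that case it holds for all widths with
$\log C_{\ell+1}=O(\log C_\ell)$, $1\le\ell<L$.
\item[(c)] Gaussian equivalence holds for all widths if and only if
$\E W^2<\infty$.
\end{itemize}
\end{theorem}

The three conditions are distinct. If $\PP(|W|>t)\sim t^{-2}(\log t)^{-\beta}$,
the first holds for every real $\beta$, the second exactly for $\beta\ge1$, and
the third exactly for $\beta>1$.

\subsection{Student weights and the critical window}

For Student weights the recursion can be solved. We let the number of degrees
of freedom vary on the scale $1/\log n$, where the kernel changes. Fix
$\lambda\in\RE$ and $a_1,\dots,a_L>0$, put $a_0=0$, and define, for
$0\le k<\ell\le L$,
\begin{equation}\label{eq:omega}
\omega_{\ell,\ell}=\int_0^{a_\ell}e^{-\lambda y}\,dy,\qquad
\omega_{k,\ell}=e^{-\lambda a_k}\Bigl(\prod_{k<j<\ell}a_je^{-\lambda a_j}\Bigr)
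\int_0^{a_\ell}y\,e^{-\lambda y}\,dy .
\end{equation}

\begin{theorem}[Student weights]\label{thm:student}
Let {\rm Assumptions~\ref{A:width} and \ref{A:T}} hold, with
$C_\ell=n^{a_\ell+o(1)}$ for $\ell=1,\dots,L$. Let the weights be independent,
and let $W_1,\dots,W_L$ have the Student law with $\nu_n$ degrees of freedom,
where $(\nu_n-2)\log n\to2\lambda$. Suppose either that $W_0$ has a fixed
centered law with finite positive variance, and put $(\zeta_0,\zeta_1)=(0,1)$,
or that $W_0$ has the same Student law, and put $(\zeta_0,\zeta_1)=(1,0)$. Then
the convergence in Theorem~\ref{thm:main} holds along the whole sequence, with
\[
p_{k,\ell}=\frac{\omega_{k,\ell}\,\zeta_k}{\zeta_{\ell+1}},\qquad
\zeta_{\ell+1}=\sum_{k=0}^\ell\omega_{k,\ell}\,\zeta_k\qquad(\ell=1,\dots,L).
\]
Moreover $b_1^2\sim\zeta_2\,C_1(\log n)^{1+\zeta_0}$, and
$b_\ell^2\sim(\zeta_{\ell+1}/\zeta_\ell)\,C_\ell\log n$ for $\ell\ge2$.
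\end{theorem}

\begin{remark}[Skip connections]
Take a fully connected ReLU network with equal widths, a Gaussian first layer
and $t_2$ weights elsewhere. Then $\omega_{\ell,\ell}=1$, and
$\omega_{k,\ell}=1/2$ for $k<\ell$. Write $\CS(\CK)$ for the kernel
$2\E[U(\bx)_+U(\by)_+]$, where $U$ is centered Gaussian with kernel $\CK$, and
let $\CK^{(1)}$ be the kernel of the first layer. By \eqref{eq:relu}, the
kernels $\widetilde\CK^{(\ell)}=\zeta_\ell\CK^{(\ell)}$ satisfy
\[
\widetilde\CK^{(\ell+1)}=\CS\bigl(\widetilde\CK^{(\ell)}\bigr)
+\frac12\sum_{k=1}^{\ell-1}\CS\bigl(\widetilde\CK^{(k)}\bigr).
\]
This is the kernel recursion of a Gaussian network in which every layer is
connected to all the later ones, as in the architecture of \cite{DenseNet}, and
the additional connections have half the variance. If $\lambda$ varies in this
example, \eqref{eq:omega} gives $p_{\ell,\ell}\to1$ as $\lambda\to+\infty$ and
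$p_{1,\ell}\to1$ as $\lambda\to-\infty$. The window therefore joins the usual
deep kernel to the kernel of a network with one hidden layer. Unequal widths
also change the limit: for $t_2$ weights, $p_{2,2}=2a_1/(2a_1+a_2)$.
\end{remark}

\begin{remark}[Comparison with earlier results]
Theorem~\ref{thm:main} replaces the moment assumptions of \cite{BDP} by
L\'evy's criterion and tail balance, and Theorem~\ref{thm:iff}(a) shows that
L\'evy's criterion cannot be dropped. On the other hand, \cite{BDP} allows
operators of superlinear growth and does not require the limit in
Assumption~\ref{A:T}. Unlike \cite{BalasubramanianRoss,Celli,Giovagnini}, we
give no rate of convergence.

For bounded activations $T^{(\ell)}_{m,\infty}=0$, so the terms $k<\ell$ of
\eqref{eq:kernel} vanish. This is why they do not appear in \cite{Jung}, where
tail index two is allowed. Our normalization is adapted to linear growth, and
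for bounded activations it gives a zero limit when $p_{\ell,\ell}=0$.
\end{remark}

\section{Proofs}
\label{sec:proofs}

Subsection~\ref{sec:sv} studies the deterministic recursion, and
Subsection~\ref{sec:channel} describes one channel given the preceding layer.
In Subsection~\ref{sec:lln} these are combined into a law of large numbers at
every scale, which yields Theorem~\ref{thm:main}. Theorems~\ref{thm:iff} and
\ref{thm:student} are proved in Subsections~\ref{sec:iff} and
\ref{sec:student}. Assumptions~\ref{A:width}, \ref{A:T} and \ref{A:W} are in
force in the first three subsections. All bounds are meant for large $n$, and
$D$ denotes a constant, independent of $n$ and $t$, that may change from line
to line.

\subsection{Slow variation and the normalizing constants}\label{sec:sv}

Let $f=f_n$ be non-decreasing functions, positive for large $n$ and $t$. We
call $f$ \emph{slowly varying} if $f(2t)/f(t)\to1$ as $n,t\to\infty$. Then
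$f(at)/f(t)\to1$ for every $a>0$. By iterating the bound
$f(2t)\le2^\eps f(t)$, we find for every $\eps\in(0,1]$ a number $K$ such that
\begin{equation}\label{eq:potter}
f(t)\le2\,(t/s)^\eps f(s),\qquad n\ge K,\quad t\ge s\ge K .
\end{equation}

\begin{lemma}\label{lem:sv}
Each $H_\ell$ is slowly varying and, as $n,t\to\infty$,
\[
t^2\,\PP(|W_\ell|>t)+t\,\E\bigl[|W_\ell|;|W_\ell|>t\bigr]
+t^{-2}\,\E\bigl[W_\ell^4;|W_\ell|\le t\bigr]=o(H_\ell(t)).
\]
\end{lemma}

\begin{proof}
We drop the index $\ell$. Slow variation follows from
$H(2t)-H(t)\le4t^2\PP(|W|>t)$. By Assumption~\ref{A:W}(i) and
\eqref{eq:potter} with $\eps=1/2$, the second term is at most
\[
\sum_{j\ge0}2^{j+1}t^2\,\PP(|W|>2^jt)=o(1)\sum_{j\ge0}2^{-j}H(2^jt)=o(H(t)).
\]
The third term is at most $\eps^2H(t)+H(t)-H(\eps t)$ for every $\eps\in(0,1)$.
\end{proof}

If $V\ge0$ is non-decreasing, then restricting the integral to $w\le x/s$ gives
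\begin{equation}\label{eq:lower}
(H_\ell*V)(x)\ge H_\ell(x/s)\,V(s),\qquad s\ge1 .
\end{equation}

\begin{lemma}[The deterministic profile]\label{lem:profile}
For large $n$ the recursion \eqref{eq:bd}--\eqref{eq:Vrec} is well defined. For
$\ell=1,\dots,L$, the functions $V_{k,\ell}$ are non-negative, non-decreasing,
right-continuous and constant on $[B_\ell,\infty)$. The functions $V_\ell$ and
$\Phi_\ell$ are slowly varying. Moreover,
\begin{equation}\label{eq:profile}
B_\ell^2=C_\ell V_\ell(B_\ell)\ge C_\ell,\qquad
B_\ell\le D\,b_\ell,\qquad
H_\ell\le\Phi_\ell\le V_\ell(B_\ell)\,H_\ell .
\end{equation}
\end{lemma}

\begin{proof}
If $f\ge0$ is non-decreasing and right-continuous, and $f(x)=o(x^2)$ at
infinity, then $\sup\{x\ge0:x^2\le f(x)\}$ is the largest solution of
$x^2=f(x)$. For fixed $n$ we have $H_\ell(x)=o(x^2)$ by dominated convergence.
Hence $B_1$ exists, and the assertions about $V_{k,1}$, $V_1$ and $B_1^2$
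follow from Lemma~\ref{lem:sv}.

Suppose that the assertions about $V_{k,\ell}$, $V_\ell$ and $B_\ell^2$ hold.
Since $1\le V_\ell\le V_\ell(B_\ell)$ on $[1,\infty)$, the last bound in
\eqref{eq:profile} follows, and the largest solutions in \eqref{eq:bd} exist.

The number $\Phi_\ell(x)$ is the mass of $\{ws\le x\}$ under the measure
$dH_\ell(w)\,dV_\ell(s)$. On $\{ws\le2x\}$ we have $s\le\sqrt x$ or
$w\le2\sqrt x$. Therefore
\begin{align*}
\Phi_\ell(2x)-\Phi_\ell(x)
&\le\int_{s\le\sqrt x}\bigl[H_\ell(2x/s)-H_\ell(x/s)\bigr]dV_\ell(s)\\
&\quad+\int_{w\le2\sqrt x}\bigl[V_\ell(2x/w)-V_\ell(x/w)\bigr]dH_\ell(w).
\end{align*}
Both integrals are $o(\Phi_\ell(x))$ as $n,x\to\infty$, so $\Phi_\ell$ is
slowly varying.

Choose $a>0$ with $a^2<\liminf_nH_\ell(t_0)$. By \eqref{eq:lower} and the slow
variation of $V_\ell$,
\[
C_\ell\Phi_\ell(aB_\ell)\ge C_\ell H_\ell(t_0)V_\ell(aB_\ell/t_0)
=(1+o(1))H_\ell(t_0)B_\ell^2\ge(aB_\ell)^2 .
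\]
Thus $b_\ell\ge aB_\ell\to\infty$. If $\ell<L$, then $d_\ell\ge b_\ell$, and
summing \eqref{eq:Vrec} over $k$ and adding $V_{\ell+1,\ell+1}$ gives
\begin{equation}\label{eq:Vnext}
V_{\ell+1}(t)=\Phi_\ell\bigl(b_\ell(t\wedge B_{\ell+1})\bigr)/\Phi_\ell(b_\ell),
\qquad t\ge1 .
\end{equation}
So $V_{\ell+1}$ is slowly varying, and
$B_{\ell+1}^2=C_{\ell+1}V_{\ell+1}(B_{\ell+1})$ by \eqref{eq:bd}. The
properties of $V_{k,\ell+1}$ are clear from \eqref{eq:Vrec}.
\end{proof}

\subsection{Estimates for a single channel}\label{sec:channel}

For a function $u$ from $\CX$ to a Euclidean space, put
\[
\|u\|_\ell:=\sup_{\bx}|u(\bx)|+\sup_{\bx\ne\by}
\frac{|u(\bx)-u(\by)|}{|\bx-\by|^{1/(\ell+1)}} ,
\]
where $|\cdot|$ is the Euclidean norm. Then $\|u\|_{\ell+1}\le D\|u\|_\ell$.
The loss of regularity at each layer is what allows us to do without high
moments. The next lemma is essentially the estimate behind the theorem of Jain
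and Marcus \cite{JainMarcus}.

\begin{lemma}\label{lem:type2}
Let $Y_j$ be finitely many independent, centered, bounded variables, and let
$u_j:\CX\to\RE^{N_{\ell+1}}$ satisfy $\|u_j\|_\ell\le1$. Then, with $D$
independent of the variables and of the functions,
\[
\E\Bigl\|\sum_jY_ju_j\Bigr\|_{\ell+1}^r\le D\,\E\Bigl(\sum_jY_j^2\Bigr)^{r/2},
\qquad r=2,4 .
\]
\end{lemma}

\begin{proof}
By McShane's extension theorem we may take $\CX$ to be a cube. By
symmetrization we may multiply the $Y_j$ by independent uniform signs. Call the
resulting sum $S$, condition on the $Y_j$, and put $v=(\sum_jY_j^2)^{1/2}$. For
every $q\ge4$, Khinchin's inequality bounds the conditional $L^q$ norms of
$S(\bx)$ and $S(\bx)-S(\by)$ by $D_qv$ and $D_qv|\bx-\by|^{1/(\ell+1)}$. Take
$q$ with $C_0N_0/q<1/(\ell+1)-1/(\ell+2)$. Kolmogorov's criterion in its moment
form \cite[Theorem I.2.1]{RevuzYor} then bounds the conditional $L^q$ norm of
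$\|S\|_{\ell+1}$ by $Dv$. The same bound holds for the conditional $L^r$ norm.
Raise it to the power $r$ and take expectations.
\end{proof}

A \emph{test function} for layer $\ell$ is a map
$F(h)=f(h(\bx_1),\dots,h(\bx_P))$, where $\bx_1,\dots,\bx_P\in\CX$, the
function $f:\RE^{N_\ell\times P}\to\RE$ is continuous, and $f(sz)/s^2$
converges locally uniformly to some $f_\infty(z)$ as $s\to+\infty$. We write
$F_\infty$ for the map associated with $f_\infty$. The function $f_\infty$ is
continuous and positively homogeneous of degree two, and
$|f(z)-f_\infty(z)|\le\eps|z|^2+D_\eps$ for every $\eps>0$. Consequently,
\begin{equation}\label{eq:test}
|f(z)|\le D(1+|z|^2),\qquad
|f(z+y)-f_\infty(y)|\le\eps|y|^2+D_\eps(1+|z|^2).
\end{equation}
For the second bound, use the uniform continuity of $f_\infty$ on a ball when
$|z|/|y|$ is small, and quadratic growth otherwise.

Fix $\ell\in\{0,\dots,L\}$ and a constant $D_0$. Consider a finite family of
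numbers $\alpha_j\in(0,1]$ and functions $u_j:\CX\to\RE^{N_{\ell+1}}$. Let the
$X_j$ be independent, with $X_j$ distributed as $\alpha_jW_\ell$, and put
\begin{gather*}
h=\sum_jX_ju_j,\qquad h^{[t]}=\sum_jX_j\one_{\{|X_j|\le t\}}u_j,\qquad
\rho=1+\|h\|_{\ell+1},\\
\sigma_j(t)=\E[X_j^2;|X_j|\le t]=\alpha_j^2H_\ell(t/\alpha_j),\qquad
\sigma(t)=1+\sum_j\sigma_j(t).
\end{gather*}
We call the family \emph{admissible} if $\|u_j\|_\ell\le D_0$ for all $j$ and
$\sigma(t)\le D_0t$ for all $t\ge1$. For a test function $F$ for layer
$\ell+1$, put
\[
\overline F(u)=\kappa_\ell F_\infty(u)+(1-\kappa_\ell)F_\infty(-u).
\]

\begin{lemma}[A Gaussian part and one large weight]\label{lem:channel}
Fix a test function $F$ for layer $\ell+1$, based on the points
$\bx_1,\dots,\bx_P$, and a sequence $\eta_n\to0$.
\begin{itemize}
\item[(a)] As $n,t\to\infty$, uniformly over admissible families,
\begin{gather*}
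\E(\rho\wedge t)^2=O(\sigma(t)),\qquad \E(\rho\wedge t)^4=o(t^2\sigma(t)),\\
\E[F(h);\rho\le t]=\E F(h^{[t]})+o(\sigma(t)).
\end{gather*}
\item[(b)] As $n\to\infty$, uniformly in $t\ge1$ and over admissible families
with $\max_j\alpha_j\le\eta_n$, we have $\E|F(h^{[1]})|=O(1)$ and
\[
\E F(h^{[t]})=\E F(h^{[1]})
+\sum_j\overline F(u_j)\bigl(\sigma_j(t)-\sigma_j(1)\bigr)+o(\sigma(t)).
\]
\item[(c)] Consider a sequence of families as in {\rm(b)}. Suppose that
$\sum_j\sigma_j(1)u_j(\bx)u_j(\by)^\top$ converges, for
$\bx,\by\in\{\bx_1,\dots,\bx_P\}$, to the kernel of a centered Gaussian process
$\CU$. Then $(h(\bx_\mu))_{\mu\le P}$ converges in law to
$(\CU(\bx_\mu))_{\mu\le P}$, and $\E F(h^{[1]})\to\E F(\CU)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{lem:sv} at the levels $t/\alpha_j\ge t$ and sum over $j$.
This gives
\begin{equation}\label{eq:sum}
\sum_j\Bigl(t^2\,\PP(|X_j|>t)+t\,\E\bigl[|X_j|;|X_j|>t\bigr]
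+t^{-2}\,\E\bigl[X_j^4;|X_j|\le t\bigr]\Bigr)=o(\sigma(t)).
\end{equation}
Since the $X_j$ are centered, $\|\E h^{[t]}\|_{\ell+1}=o(\sigma(t)/t)=o(1)$.
Put $\rho^{[t]}=1+\|h^{[t]}\|_{\ell+1}$. Lemma~\ref{lem:type2}, applied to
$h^{[t]}-\E h^{[t]}$, yields
\begin{equation}\label{eq:rhot}
\E(\rho^{[t]})^2\le D\sigma(t),\qquad
\E(\rho^{[t]})^4\le D\sigma(t)^2+D\sum_j\E\bigl[X_j^4;|X_j|\le t\bigr].
\end{equation}
The last expression is $o(t^2\sigma(t))$, and
$\PP(h\ne h^{[t]})=o(\sigma(t)/t^2)$ by \eqref{eq:sum}. The claims now follow
from the inequalities
\begin{gather*}
\E(\rho\wedge t)^r\le\E(\rho^{[t]})^r+t^r\,\PP(h\ne h^{[t]}),\qquad r=2,4,\\
\bigl|\E[F(h);\rho\le t]-\E F(h^{[t]})\bigr|
\le Dt^2\,\PP(h\ne h^{[t]})+Dt^{-2}\,\E(\rho^{[t]})^4 .
\end{gather*}

(b) Now $t/\alpha_j\ge1/\eta_n$, so \eqref{eq:sum} and \eqref{eq:rhot} hold as
$n\to\infty$, uniformly in $t\ge1$. Taking $t=1$, we get
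$q_n:=\sum_j\PP(|X_j|>1)=o(1)$ and $\E(\rho^{[1]})^4=O(1)$. In particular
$\E|F(h^{[1]})|=O(1)$.

Let $Y_j=X_j\one_{\{1<|X_j|\le t\}}$, so that $h^{[t]}=h^{[1]}+\sum_jY_ju_j$,
and let $J$ be the number of non-zero $Y_j$. The quantity
\[
\Delta=F(h^{[t]})-F(h^{[1]})-\sum_jF_\infty(Y_ju_j)
\]
vanishes if $J=0$. Using \eqref{eq:test} when $J=1$, and quadratic growth when
$J\ge2$, we find for every $\eps>0$ that
\[
|\Delta|\le\eps\sum_jY_j^2+D_\eps(\rho^{[1]})^2\one_{\{J\ge1\}}
+D\,J\one_{\{J\ge2\}}\sum_jY_j^2 .
\]
The second term has expectation at most $D_\eps\sqrt{q_n}$, by the
Cauchy--Schwarz inequality. Since
$Y_j^2J\one_{\{J\ge2\}}\le2Y_j^2\sum_{j'\ne j}\one_{\{Y_{j'}\ne0\}}$, the third
has expectation at most $Dq_n\sigma(t)$, by independence. Hence
$\E|\Delta|=o(\sigma(t))$. Finally, Assumption~\ref{A:W}(ii) at the levels
$1/\alpha_j$ and $t/\alpha_j$ gives
\[
\E F_\infty(Y_ju_j)=\overline F(u_j)\bigl(\sigma_j(t)-\sigma_j(1)\bigr)+o(\sigma_j(t))
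\]
uniformly in $j$. Summing over $j$ proves (b).

(c) By \eqref{eq:sum} with $t=1$, the absolute values of the means of the
variables $X_j\one_{\{|X_j|\le1\}}$ have sum $o(1)$, and so do their fourth
moments. Lyapunov's theorem gives the convergence in law of
$(h^{[1]}(\bx_\mu))_{\mu\le P}$. It passes to $h$ because
$\PP(h\ne h^{[1]})\le q_n$. The expectations of $F(h^{[1]})$ converge because
$\E F(h^{[1]})^2=O(1)$.
\end{proof}

\subsection{A law of large numbers at every scale and functional convergence}\label{sec:lln}

In this subsection we assume that $p^{(n)}\to p$. Let $\CF_\ell$ be the
$\sigma$-field generated by the weights of the layers $0,\dots,\ell-1$. Given
$\CF_\ell$, the channels of layer $\ell+1$ are i.i.d. Put
$\rho^{(\ell)}_c=1+\|h^{(\ell)}_c\|_\ell$. For a test function $F$ for layer
$\ell$, define
\begin{gather*}
\widehat V_\ell(t)=\frac1{C_\ell}\sum_{c=1}^{C_\ell}
(\rho^{(\ell)}_c)^2\one_{\{\rho^{(\ell)}_c\le t\}},\qquad
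\widehat V^F_\ell(t)=\frac1{C_\ell}\sum_{c=1}^{C_\ell}
F(h^{(\ell)}_c)\one_{\{\rho^{(\ell)}_c\le t\}},\\
V^F_\ell(t)=V_{\ell,\ell}(t)\,\E F(\CU^{(\ell)})
+\sum_{k<\ell}V_{k,\ell}(t)\,\E F_\infty(\xi^{(k,\ell)}).
\end{gather*}
Note that $|\widehat V^F_\ell|\le D\widehat V_\ell$ and $|V^F_\ell|\le DV_\ell$.

\begin{proposition}[Propagation of the profile through the layers]\label{prop:lln}
Fix $\delta>0$. For $\ell=1,\dots,L$ there are events $\Omega_\ell\in\CF_\ell$,
depending on $n$, with $\liminf_n\PP(\Omega_\ell)\ge1-\ell\delta$, a sequence
$\eta_n\to0$ and a constant $D$ such that:
\begin{itemize}
\item[(i)] $\max_c\rho^{(\ell)}_c\le\eta_nB_\ell$ on $\Omega_\ell$;
\item[(ii)] $\E[\widehat V_\ell(t);\Omega_\ell]\le DV_\ell(t)$ for all $t$;
\item[(iii)] for every test function $F$,
$\E\bigl[|\widehat V^F_\ell(t)-V^F_\ell(t)|;\Omega_\ell\bigr]=o(V_\ell(t))$ as
$n,t\to\infty$.
\end{itemize}
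\end{proposition}

\begin{proof}
Constants may depend on $\delta$ and $F$.

\emph{Step 1: reduction to one channel.}
Write $h=h^{(\ell)}_1$ and $\rho=\rho^{(\ell)}_1$. We claim that it is enough
to find events $\Omega'\in\CF_{\ell-1}$, with
$\liminf_n\PP(\Omega')\ge1-\ell\delta$, such that for every $F$, as
$n,t\to\infty$ with $t\le B_\ell$,
\begin{gather}
\E[(\rho\wedge t)^2;\Omega']=O(V_\ell(t)),\qquad
\E[(\rho\wedge t)^4;\Omega']=o(t^2V_\ell(t)),\label{eq:redA}\\
\E\Bigl[\bigl|\E[F(h)\one_{\{\rho\le t\}}\mid\CF_{\ell-1}]-V^F_\ell(t)\bigr|;\Omega'\Bigr]
=o(V_\ell(t)).\label{eq:redB}
\end{gather}
Indeed, by \eqref{eq:redA} and \eqref{eq:profile}, for fixed $\eps\in(0,1)$,
\[
\PP\Bigl(\Omega'\cap\{\max_c\rho^{(\ell)}_c>\eps B_\ell\}\Bigr)
\le\frac{C_\ell\,\E[(\rho\wedge B_\ell)^4;\Omega']}{\eps^4B_\ell^4}
=o\Bigl(\frac{C_\ell V_\ell(B_\ell)}{B_\ell^2}\Bigr)=o(1).
\]
The same is true with $\eps$ replaced by a sequence $\eta_n\le1$ that tends to
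zero slowly enough. Let
$\Omega_\ell=\Omega'\cap\{\max_c\rho^{(\ell)}_c\le\eta_nB_\ell\}$, so that (i)
holds.

On $\Omega_\ell$, all the functions in (ii) and (iii) are constant for
$t\ge B_\ell$, so we may assume $t\le B_\ell$. For large $t$, (ii) follows from
\eqref{eq:redA}. For bounded $t$ it follows from
$\widehat V_\ell(t)\le t^2V_\ell(t)$. For (iii), note that \eqref{eq:potter}
and \eqref{eq:profile} give $B_\ell^2\le2C_\ell(B_\ell/t)V_\ell(t)$ for large
$t\le B_\ell$, and hence $t^2\le2C_\ell V_\ell(t)$. By conditional
independence,
\[
\E\bigl[\operatorname{Var}(\widehat V^F_\ell(t)\mid\CF_{\ell-1});\Omega'\bigr]
\le\frac D{C_\ell}\,\E[(\rho\wedge t)^4;\Omega']=o(V_\ell(t)^2).
\]
Together with \eqref{eq:redB}, this proves (iii).

\emph{Step 2: the first layer.}
We take $\Omega'$ to be the whole space. If the first layer is light, then
$V_1=1$ on $[1,\infty)$, the law of $h$ does not depend on $n$, and
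$\E\rho^2<\infty$. So \eqref{eq:redA} and \eqref{eq:redB} follow by dominated
convergence.

Suppose that the first layer is heavy. Then $h$ has the form considered in
Lemma~\ref{lem:channel}, with $j=(m,c')$, $\alpha_j=1$ and
$u_j(\bx)=T^{(0)}_m(x_{c',:})/\sqrt{M_0C_0}$. Here $\sigma(t)=1+M_0C_0H_0(t)$,
so the family is admissible by \eqref{eq:potter}, and $\sigma(t)\le DV_1(t)$
for $1\le t\le B_1$. Part (a) of that lemma gives \eqref{eq:redA} and reduces
\eqref{eq:redB} to the evaluation of $\E F(h^{[t]})$.

The function $y\mapsto F_\infty(\sum_jy_ju_j)-\sum_jF_\infty(y_ju_j)$ on
$\RE^{M_0C_0}$ is continuous, positively homogeneous of degree two, and zero on
the coordinate axes. By compactness of the unit sphere and \eqref{eq:test},
\[
\Bigl|F\Bigl(\sum_jy_ju_j\Bigr)-\sum_jF_\infty(y_ju_j)\Bigr|
\le\eps|y|^2+D_\eps\Bigl(1+\sum_{j\ne j'}|y_jy_{j'}|\Bigr).
\]
Take $y_j=X_j\one_{\{|X_j|\le t\}}$. Lemma~\ref{lem:sv} implies
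$\E|W_0|=O(1)$, while $H_0(t)\to\infty$. So the left-hand side has expectation
$o(H_0(t))$. Assumption~\ref{A:W}(ii), used with a large fixed $s$, gives
$\E[W_0^2;0<W_0\le t]=(\kappa_0+o(1))H_0(t)$. Therefore
\[
\E F(h^{[t]})=H_0(t)\sum_j\overline F(u_j)+o(H_0(t))
=H_0(t)\,\E F_\infty(\xi^{(0,1)})+o(H_0(t)).
\]
This is $V^F_1(t)+o(V_1(t))$ for $t\le B_1$, as required.

\emph{Step 3: convolution with the next weight law.}
Suppose that the proposition holds at some layer $\ell\le L$. Let $G$ be a test
function for that layer, and put
$e(t)=\E[|\widehat V^G_\ell(t)-V^G_\ell(t)|;\Omega_\ell]$. By (ii),
$e\le DV_\ell$. By (iii), for every $\eps>0$ there is $K$ such that
$e(t)\le\eps V_\ell(t)$ for $n,t\ge K$. Hence
\[
(H_\ell*e)(x)\le\eps\,\Phi_\ell(x)+DV_\ell(K)\bigl(H_\ell(x)-H_\ell(x/K)\bigr).
\]
As $n,x\to\infty$, the last term is $o(V_\ell(K)H_\ell(x/K))$, which is
$o(\Phi_\ell(x))$ by \eqref{eq:lower}. We conclude that, as $n,x\to\infty$,
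\begin{equation}\label{eq:conv}
\E\Bigl[\bigl|(H_\ell*\widehat V^G_\ell)(x)-(H_\ell*V^G_\ell)(x)\bigr|;\Omega_\ell\Bigr]
=o(\Phi_\ell(x)).
\end{equation}

\emph{Step 4: the conditional law of a channel of layer $\ell+1$.}
We keep the hypothesis of Step~3. Given $\CF_\ell$, the channel
$h=h^{(\ell+1)}_1$ has the form considered in Lemma~\ref{lem:channel}, with
\[
j=(m,c),\qquad \alpha_j=\frac{\rho^{(\ell)}_c}{b_\ell},\qquad
u_j=\frac{T^{(\ell)}_m(h^{(\ell)}_c)}{\rho^{(\ell)}_c\sqrt{M_\ell}} .
\]
We have $\|u_j\|_\ell\le D$ because the operators are Lipschitz. On
$\Omega_\ell$ we have $\max_j\alpha_j\le D\eta_n$, by (i) and
\eqref{eq:profile}. Since $b_\ell^2=C_\ell\Phi_\ell(b_\ell)$,
\[
\sigma(t)=1+M_\ell\,\frac{(H_\ell*\widehat V_\ell)(b_\ell t)}{\Phi_\ell(b_\ell)},
\]
and (ii) gives
\begin{equation}\label{eq:sigma}
\E[\sigma(t);\Omega_\ell]\le D\,\frac{\Phi_\ell(b_\ell t)}{\Phi_\ell(b_\ell)},
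\qquad t\ge1 .
\end{equation}
By Markov's inequality there is a constant $D'$ such that the event
$\Omega'=\Omega_\ell\cap\{\sigma(1)\le D'\}$ satisfies
$\liminf_n\PP(\Omega')\ge1-(\ell+1)\delta$. On $\Omega'$, \eqref{eq:potter}
gives $\sigma_j(t)\le2t\sigma_j(1)$ for $t\ge1$. So on $\Omega'$ the family is
admissible, with a deterministic constant $D_0$.

Let $F$ be a test function for layer $\ell+1$, and put
$G(v)=M_\ell^{-1}\sum_m\overline F(T^{(\ell)}_m(v))$. The convergence in
Assumption~\ref{A:T} is locally uniform, because the maps
$z\mapsto T^{(\ell)}_m(sz)/s$ have a common Lipschitz constant. Hence $G$ is a
test function for layer $\ell$, and $G_\infty$ is obtained by replacing
$T^{(\ell)}_m$ with $T^{(\ell)}_{m,\infty}$. By \eqref{eq:xi} and the
homogeneity of $\overline F$,
\[
V^G_\ell=\sum_{k\le\ell}V_{k,\ell}\,\E F_\infty(\xi^{(k,\ell+1)}),\qquad
\sum_j\overline F(u_j)\sigma_j(t)
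=\frac{(H_\ell*\widehat V^G_\ell)(b_\ell t)}{\Phi_\ell(b_\ell)} .
\]
Since $b_\ell\to\infty$, \eqref{eq:conv} shows that, as $n\to\infty$ and
uniformly in $t\ge1$,
\begin{equation}\label{eq:key}
\E\biggl[\Bigl|\sum_j\overline F(u_j)\sigma_j(t)
-\sum_{k\le\ell}\frac{\Phi_{k,\ell}(b_\ell t)}{\Phi_\ell(b_\ell)}\,
\E F_\infty(\xi^{(k,\ell+1)})\Bigr|;\Omega'\biggr]
=o\Bigl(\frac{\Phi_\ell(b_\ell t)}{\Phi_\ell(b_\ell)}\Bigr).
\end{equation}
Apply this with $t=1$ and $F(h)=h_i(\bx)h_{i'}(\by)$, for which
$\overline F=F_\infty=F$. By \eqref{eq:p} and \eqref{eq:kernel},
\begin{equation}\label{eq:cov}
\one_{\Omega'}\Bigl|\sum_j\sigma_j(1)u_j(\bx)u_j(\by)^\top
-\CK^{(\ell+1)}(\bx,\by)\Bigr|\longrightarrow0\qquad\text{in }L^1 .
\end{equation}
Lemma~\ref{lem:channel}(c) holds for every deterministic sequence of families.
Together with \eqref{eq:cov}, it therefore gives, for every test function $F$,
\begin{equation}\label{eq:bulk}
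\one_{\Omega'}\bigl|\E[F(h^{[1]})\mid\CF_\ell]-\E F(\CU^{(\ell+1)})\bigr|
\longrightarrow0
\end{equation}
in probability. By Lemma~\ref{lem:channel}(b) the left-hand side is bounded,
so it also tends to zero in $L^1$.

\emph{Step 5: the induction step.}
Let $\ell<L$ and $1\le t\le B_{\ell+1}$. By \eqref{eq:Vnext},
$\Phi_\ell(b_\ell t)/\Phi_\ell(b_\ell)=V_{\ell+1}(t)$. Thus
Lemma~\ref{lem:channel}(a) and \eqref{eq:sigma} give \eqref{eq:redA} at layer
$\ell+1$. By parts (a) and (b) of that lemma, on $\Omega'$ and as
$n,t\to\infty$,
\[
\E[F(h)\one_{\{\rho\le t\}}\mid\CF_\ell]=\E[F(h^{[1]})\mid\CF_\ell]
+\sum_j\overline F(u_j)\bigl(\sigma_j(t)-\sigma_j(1)\bigr)+o(1)\,\sigma(t),
\]
where the $o(1)$ is bounded deterministically. Use \eqref{eq:bulk} for the
first term, \eqref{eq:key} at $t$ and at $1$ for the second, and
\eqref{eq:sigma} for the third. In view of \eqref{eq:Vrec}, the right-hand side
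equals
\[
\E F(\CU^{(\ell+1)})+\sum_{k\le\ell}V_{k,\ell+1}(t)\,\E F_\infty(\xi^{(k,\ell+1)})
=V^F_{\ell+1}(t),
\]
up to an error whose $L^1$ norm on $\Omega'$ is $o(V_{\ell+1}(t))$. This is
\eqref{eq:redB} at layer $\ell+1$, and Step~1 completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $p^{(n)}\to p$. Fix $\ell\in\{1,\dots,L\}$ and $\delta>0$,
and let $\Omega'$ be the event of Step~4 above. By Lemma~\ref{lem:channel}(a),
for large $n$ and $t$,
\[
\PP\bigl(\Omega'\cap\{\rho^{(\ell+1)}_1>t\}\bigr)
\le Dt^{-2}\,\E[\sigma(t);\Omega']\le D/t .
\]
Since $\delta$ is arbitrary, the H\"older norms
$\|h^{(\ell+1)}_1\|_{\ell+1}$ are bounded in probability. By the
Arzel\`a--Ascoli theorem, any fixed number of channels of layer $\ell+1$ forms
a tight sequence in the space of continuous functions.

Fix $\bx_1,\dots,\bx_P\in\CX$. By \eqref{eq:cov} and
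Lemma~\ref{lem:channel}(c), and again because $\delta$ is arbitrary, the
conditional characteristic function of $(h^{(\ell+1)}_1(\bx_\mu))_{\mu\le P}$
given $\CF_\ell$ converges pointwise, in probability, to the characteristic
function of $(\CU^{(\ell+1)}(\bx_\mu))_{\mu\le P}$. The channels are
conditionally i.i.d., so the joint characteristic function of $C^*$ of them
converges to the corresponding product. With tightness, this proves the
convergence and shows that $\CU^{(\ell+1)}$ has a continuous version.

In general, every subsequence has a further subsequence along which $p^{(n)}$
converges, and the assumptions pass to subsequences. This gives the description
of the limit points, and tightness follows from Prokhorov's theorem.
\end{proof}

\subsection{The three criteria}\label{sec:iff}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
The first layer is light, so $V_1=\one_{[1,\infty)}$ and $\Phi_1=H$.

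\emph{Sufficiency.}
Each of the three conditions implies that $H$ is slowly varying. Then $W$ is
integrable, Assumption~\ref{A:W} holds, and Theorem~\ref{thm:main} applies. By
symmetry, $\CS^{(k)}_{i,i}(\bx,\bx)$ is the variance of $\CU^{(k)}_i(\bx)$.
Since $0\in\CM$, the variance of $\CU^{(1)}_{i^*}(\bx^*)$ is positive, and
$(\CA\CK)_{i,i}(\bx,\bx)\ge\CK_{i,i}(\bx,\bx)/M$ for every covariance kernel
$\CK$. By \eqref{eq:relu} and induction, every limit point has positive
variance at $(i^*,\bx^*)$. This proves sufficiency in (a), for all widths.

For (b) and (c) we show by induction that $V_\ell(B_\ell)\to1$. By
\eqref{eq:profile}, this implies $\Phi_\ell=(1+o(1))H$ uniformly. Hence
$p^{(n)}_{\ell,\ell}=H(b_\ell)/\Phi_\ell(b_\ell)\to1$, which gives Gaussian
equivalence. The claim is trivial for $\ell=1$. If it holds for some $\ell<L$,
then \eqref{eq:Vnext} gives
\[
V_{\ell+1}(B_{\ell+1})=(1+o(1))\,H(d_\ell)/H(b_\ell).
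\]
If the variance is finite, the ratio tends to one because
$d_\ell\ge b_\ell\to\infty$. In case (b), we have $b_\ell\ge\sqrt{C_\ell}/D$,
and $d_\ell\le C_\ell C_{\ell+1}$ because $H(x)=o(x)$. So
$b_\ell\le d_\ell\le b_\ell^D$, and the ratio tends to one because
$H(t^2)\sim H(t)$.

\emph{Necessity in {\rm(a)}.}
This part is a variant of Maller's partial converse for products
\cite{Maller}. With equal widths, the value of $h^{(2)}_1$ at $(i^*,\bx^*)$ is
a multiple of a sum of $n$ independent copies of
\[
Y=\sum_{m\in\CM}W^{m}Z_m,\qquad Z_m=\CU^{(1)}_{i^*+m}(\bx^*)_+ ,
\]
where the $W^m$ are copies of $W$, independent of each other and of $(Z_m)$.
We have $\E Z_m^2<\infty$, and $\PP(Z_0>a)>0$ for some $a>0$.

Suppose that the network is asymptotically Gaussian. Dividing each sum by a
median of its absolute value, we obtain convergence to a fixed non-degenerate
normal law. Thus $Y$ is in the normal domain of attraction. So
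$R(t)=\E[Y^2\wedge t^2]$ is slowly varying and $t^2\PP(|Y|>t)=o(R(t))$. By
symmetry, $\PP(|Y|>at)\ge\frac12\PP(Z_0>a)\PP(|W|>t)$, and therefore
\begin{equation}\label{eq:tailW}
t^2\,\PP(|W|>t)=o(R(t)).
\end{equation}
Let $U(t)=\E[W^2\wedge t^2]$. By \eqref{eq:tailW} and \eqref{eq:potter},
uniformly in $z\in(0,1)$,
\[
U(t/z)-U(t)=\int_t^{t/z}2s\,\PP(|W|>s)\,ds
=o(1)\int_t^{t/z}R(s)\,\frac{ds}s=o(1)\,\frac{R(t)}z .
\]
Hence $\E[(zW)^2\wedge t^2]\le z^2U(t)+o(R(t))$, uniformly in $z\ge0$. It
follows that
\[
R(t)\le M\sum_m\E\bigl[(Z_mW^m)^2\wedge t^2\bigr]\le DU(t)+o(R(t)),
\]
so $R=O(U)$. Since $U(t)=H(t)+t^2\PP(|W|>t)$, \eqref{eq:tailW} gives
$t^2\PP(|W|>t)=o(H(t))$. Thus $H$ is slowly varying.

\emph{A consequence of Gaussian equivalence.}
In both (b) and (c), Gaussian equivalence holds for equal widths. So $H$ is
slowly varying by (a), and Theorem~\ref{thm:main} applies. We claim that along
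any sequence of widths for which Gaussian equivalence holds,
\begin{equation}\label{eq:p22}
p^{(n)}_{2,2}\to1,\qquad\text{that is,}\qquad\Phi_{1,2}(b_2)=o(H(b_2)).
\end{equation}
Pass to a subsequence along which $p^{(n)}\to p$. The process $\CU^{(1)}$ is
symmetric in law and $\CU^{(1)}(-\bx^*)=-\CU^{(1)}(\bx^*)$. Hence, for each
site $i$, the Gaussian variables $\CU^{(2)}_i(\bx^*)$ and
$\CU^{(2)}_i(-\bx^*)$ are uncorrelated and have the same variance. Thus
$\CS^{(2)}_{i,i}(\bx^*,-\bx^*)=\CK^{(2)}_{i,i}(\bx^*,\bx^*)/\pi$. By
\eqref{eq:relu},
\[
\CK^{(3)}=p_{2,2}\,\CA\CS^{(2)}+(1-p_{2,2})\,\CA\CK^{(2)},
\]
so the correlation of $\CU^{(3)}_{i^*}(\bx^*)$ and $\CU^{(3)}_{i^*}(-\bx^*)$ is
$p_{2,2}/\pi$. For Gaussian weights it is $1/\pi$. By the convergence of types
theorem, another normalization with a non-degenerate limit only multiplies the
limit by a constant. Hence $p_{2,2}=1$, which proves \eqref{eq:p22}.

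We shall compare \eqref{eq:p22} with the following consequence of
\eqref{eq:lower} and \eqref{eq:Vrec}:
\begin{equation}\label{eq:phi12}
\Phi_{1,2}(b_2)\ge H(b_2/s)\Bigl(\frac{H(b_1s)}{H(b_1)}-1\Bigr),
\qquad 1\le s\le\sqrt{C_2}.
\end{equation}

\emph{Necessity in {\rm(c)}.}
Suppose that $H$ is unbounded. Take $C_1=n$, which determines $b_1$, and choose
$s_n\ge1$ with $H(b_1s_n)\ge2H(b_1)$. Then choose $C_2\ge\max(n,s_n^2)$ so
large that $H(x/s_n)\ge H(x)/2$ for all $x\ge C_2^{1/3}$, and let the remaining
widths be equal to $n$. Since $b_2\ge\sqrt{C_2}/D$, \eqref{eq:phi12} gives
$\Phi_{1,2}(b_2)\ge H(b_2)/2$ for large $n$. This contradicts \eqref{eq:p22}.

\emph{Necessity in {\rm(b)}.}
With equal widths, $b_1^2=nH(b_1)$, and $b_2^2\sim nH(b_2)$ by \eqref{eq:p22}.
By \eqref{eq:potter}, the ratios $b_2/b_1$ and $b_1(n+1)/b_1(n)$ stay bounded
away from zero and infinity, and $b_1=o(n)$. So for every large $t$ there is an
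$n$ such that $b_1$ and $b_2$ are within a constant factor of $t$, and
$t\le n$. By slow variation, \eqref{eq:p22} and \eqref{eq:phi12} then show
that, as $t\to\infty$ and uniformly in $1\le s\le\sqrt t$,
\[
H(t)\le2H(t/s)\quad\Longrightarrow\quad H(ts)\le(1+o(1))H(t).
\]
Put $\psi(y)=H(e^y)$ and fix $\eps\in(0,1/3)$. There is $y_0\ge4$ such that,
for all $y\ge y_0$ and $0\le u\le y$, we have $\psi(y+1)\le2\psi(y)$ and
\begin{equation}\label{eq:boot}
\psi(y+u)\le2\psi(y)\quad\Longrightarrow\quad\psi(y+2u)\le(1+\eps)\psi(y+u).
\end{equation}
We show by induction on $j\ge0$ that $\psi(y+2^j)\le2\psi(y)$ for all
$y\ge y_0+2^j$. This holds for $j=0$. If it holds for $j$, then
\eqref{eq:boot} with $u=2^j$ gives
\begin{equation}\label{eq:boot2}
\psi(y+2^j)\le(1+\eps)\psi(y),\qquad y\ge y_0+2^{j+1}.
\end{equation}
Applying \eqref{eq:boot2} twice gives the claim for $j+1$, because
$(1+\eps)^2\le2$. Thus \eqref{eq:boot2} holds for every $j$.

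For $y\ge2y_0$, choose $j$ with $y/8<2^j\le y/4$. Then \eqref{eq:boot2} yields
$\psi(9y/8)\le(1+\eps)\psi(y)$. As $(9/8)^6>2$, we get
$\psi(2y)\le(1+\eps)^6\psi(y)$. Since $\eps$ is arbitrary,
$H(t^2)/H(t)\to1$.
\end{proof}

\subsection{Solution of the recursion for Student weights}\label{sec:student}

\begin{proof}[Proof of Theorem~\ref{thm:student}]
Let $W$ have the Student law with $\nu_n$ degrees of freedom, and let $H$ be
its truncated second moment. The density of $W$ is
$c_n(\nu_n+w^2)^{-(\nu_n+1)/2}$, with $c_n\to1$. For $t\ge K\ge1$ this gives
\[
t^2\,\PP(|W|>t)\le Dt^{2-\nu_n},\qquad
H(t)\ge\frac1D\int_{t/K}^tw^{1-\nu_n}\,dw
\ge\frac1D\,t^{2-\nu_n}K^{-|2-\nu_n|}\log K ,
\]
with $D$ independent of $K$. Letting $n,t\to\infty$ and then $K\to\infty$, we
obtain Assumption~\ref{A:W}(i). Part (ii) holds by symmetry. We also have
$H(t)=2c_n\int_1^tw^{1-\nu_n}dw+O(1)$ for $t\ge1$. So $H(t)\to\infty$ as
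$n,t\to\infty$, and a Student first layer is heavy. Moreover, locally uniformly
in $x\in\RE$,
\begin{equation}\label{eq:g}
\frac{H(n^{x/2})}{\log n}\longrightarrow g(x):=\int_0^{x_+}e^{-\lambda y}\,dy .
\end{equation}

For $k<\ell$ put
$\theta_{k,\ell}=\zeta_ke^{-\lambda a_k}\prod_{k<j<\ell}a_je^{-\lambda a_j}$.
Let $\tau_1=(\log n)^{-\zeta_0}$, and $\tau_\ell=\zeta_\ell>0$ for $\ell\ge2$.
In all cases $\tau_\ell\to\zeta_\ell$. We prove by induction on $\ell$ that
\begin{equation}\label{eq:ind}
B_\ell=n^{a_\ell/2+o(1)},\qquad
\tau_\ell\,V_{k,\ell}(n^{x/2})\longrightarrow\theta_{k,\ell}\,g(x\wedge a_\ell)
\quad(k<\ell,\ x\ge0).
\end{equation}
For $\ell=1$ this follows from the definitions, \eqref{eq:potter} and
\eqref{eq:g}.

Assume \eqref{eq:ind}. Then $V_\ell(B_\ell)=O(\log n)$. By \eqref{eq:profile}
and \eqref{eq:potter}, for every $\eps>0$ we have
$1/D\le\Phi_\ell(x)\le D_\eps x^\eps\log n$ for large $n$ and $x$. So
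\eqref{eq:bd} gives $b_\ell=n^{a_\ell/2+o(1)}$ and, if $\ell<L$,
$d_\ell=n^{(a_\ell+a_{\ell+1})/2+o(1)}$.

The functions $x\mapsto\tau_\ell V_{k,\ell}(n^{x/2})$ are distribution
functions of measures supported in a fixed compact interval, and these measures
converge weakly by \eqref{eq:ind}. Since
$\Phi_{k,\ell}(x)=\int H(x/s)\,dV_{k,\ell}(s)$, \eqref{eq:g} shows that,
locally uniformly in $y$,
\[
\frac{\tau_\ell}{\log n}\,\Phi_{k,\ell}(n^{y/2})\longrightarrow\varphi_k(y):=
\begin{cases}
\displaystyle\theta_{k,\ell}\int_0^{a_\ell}g(y-x)\,e^{-\lambda x}\,dx,&k<\ell,\\[8pt]
\zeta_\ell\,g(y),&k=\ell .
\end{cases}
\]
For $a,x\ge0$ we have
\[
\int_0^ag(a-y)e^{-\lambda y}\,dy=\int_0^aye^{-\lambda y}\,dy,\qquad
g(a+x)-g(a)=e^{-\lambda a}g(x).
\]
Hence, for all $k\le\ell$ and $x\ge0$,
\[
\varphi_k(a_\ell)=\omega_{k,\ell}\,\zeta_k,\qquad
\varphi_k(a_\ell+x)-\varphi_k(a_\ell)=\theta_{k,\ell+1}\,g(x).
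\]
The first identity gives $\tau_\ell\Phi_\ell(b_\ell)/\log n\to\zeta_{\ell+1}$
and $p^{(n)}_{k,\ell}\to\omega_{k,\ell}\zeta_k/\zeta_{\ell+1}$. With
\eqref{eq:bd}, it also gives the stated asymptotics of $b_\ell$. If $\ell<L$,
the second identity, inserted in \eqref{eq:Vrec}, gives \eqref{eq:ind} at layer
$\ell+1$. This completes the induction, and Theorem~\ref{thm:main} applies with
the stated array $p$.
\end{proof}

\end{document}
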